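\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title[Counting the pieces for continuous Jordan pairs]{Counting the pieces on which Jordan pairs of monic matrix polynomials are continuous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
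We study the least number $\kappa$ of sets, not necessarily connected, into which the space of monic $n\times n$ complex matrix polynomials of degree $d$ must be divided if a Jordan pair is to be chosen continuously on each set. We prove that
\[
dn(n+1)-1-\gamma_n\ \le\ \kappa\ \le\ dn(n+1)-1,
\]
where $\gamma_n<n^3/12$ does not depend on $d$ and vanishes for $n\le2$. Thus $\kappa=2d-1$ for $n=1$ and $\kappa=6d-1$ for $n=2$. For all $n$ and $d$, the number $\kappa$ exceeds half of the upper bound. The lower bounds hold for arbitrary sets, while the upper bound is realized by semialgebraic sets on which the Jordan pair is analytic.

For the polynomials with a prescribed spectrum consisting of semisimple eigenvalues of multiplicities $m_1,\dots,m_r$, we show that the least number of sets is exactly $1+\frac12\sum_i m_i(n-m_i)$.
\end{abstract}

\keywords{Matrix polynomial; Jordan pair; perturbation; Schwarz genus; dominance order; semialgebraic set}
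\subjclass[2020]{15A21; 15A22; 47A56; 55M30; 14P10}

\maketitle

\section{Introduction}

Fix integers $n,d\ge1$, and let $\cP\cong\CC^{dn^2}$ be the space of \emph{monic matrix polynomials}
\[
P(\lambda):=I\lambda^d+A_{d-1}\lambda^{d-1}+\cdots+A_0,\qquad A_k\in\CC^{n\times n}.
\]
The spectral data of $P$ are collected in a \emph{Jordan pair} $(X,J)$, in which $J$ is a Jordan matrix of order $dn$ and the columns of $X\in\CC^{n\times dn}$ are the corresponding Jordan chains; see \cite{GLR}. For $P(\lambda)=I\lambda-A$ this is a decomposition $A=XJX^{-1}$.

We call a set $M\subset\cP$ a \emph{piece} if there is a continuous map that assigns to every $P\in M$ one of its Jordan pairs. For $S\subset\cP$ we put
\[
\kappa(S):=\min\{m\ |\ S\text{ is a union of }m\text{ pieces}\}.
\]
Subsets of pieces are pieces, so the union can be taken disjoint.

The dependence of Jordan data on parameters is a classical subject \cite{Baumgartel,GLR}. For a holomorphic family of matrices, Jordan bases can be chosen holomorphically near each point outside a nowhere dense analytic set \cite{Baumgartel,Leiterer}. Le, Lee, Lim and Pham \cite[Section~4]{LLLP} recently gave a global statement: if the coefficients of a monic matrix polynomial are continuous semialgebraic functions of a parameter, then finitely many analytic semialgebraic submanifolds exhaust the parameter space, and each of them carries an analytic Jordan pair. They do not estimate the number of submanifolds. This leads to the question studied here: \textit{How many pieces does a Jordan pair need?} Every family is a map into $\cP$, so the worst case is measured by $\kappa(\cP)$.

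Put $\gamma_n:=\max\{0,\lfloor n(n^2-1)/12\rfloor-1\}$, so that $\gamma_1=\gamma_2=0$ and $\gamma_3=1$. We prove the following.

\begin{itemize}
\item[(i)] For the whole space (Theorem~\ref{main}),
\[
dn(n+1)-1-\gamma_n\ \le\ \kappa(\cP)\ \le\ dn(n+1)-1,
\]
and also $\kappa(\cP)\ge\frac12dn(n+3)-1$. In particular, $\kappa(\cP)=2d-1$ if $n=1$ and $\kappa(\cP)=6d-1$ if $n=2$.

\item[(ii)] For the set $\cN$ of polynomials whose only eigenvalue is $0$ (Theorem~\ref{main}),
\[
dn(n-1)+1-\gamma_n\ \le\ \kappa(\cN)\ \le\ dn(n-1)+1.
\]

\item[(iii)] For the set $\cS$ of polynomials with a prescribed spectrum consisting of semisimple eigenvalues of multiplicities $m_1,\dots,m_r$ (Theorem~\ref{semisimple}),
\[
\kappa(\cS)=1+\frac12\sum_{i=1}^r m_i(n-m_i).
\]
\end{itemize}
A prescribed simple spectrum therefore needs exactly $\frac12dn(n-1)+1$ pieces. For fixed $n\ge2$ and large $d$, merging all the eigenvalues doubles this number, up to a bounded error.

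The closest earlier results come from complexity theory. Smale \cite{Smale} related the branching of root-finding algorithms to the genus, in the sense of Schwarz \cite{Schwarz}, of the covering of the squarefree scalar polynomials of degree $d$ by their ordered roots. Vassiliev \cite{Vassiliev} showed that this genus is at most $d$, with equality for prime powers. There the obstruction is topological and the multiplicities never change. Ziegler \cite{Ziegler} showed that diagonalizing real symmetric $n\times n$ matrices requires exactly $n$-fold discrete advice. In his model the output may be multivalued, and the obstruction comes from nested degenerations. Our lower bound combines the two ideas. It follows a chain of degenerations, as Ziegler's does, but each step contributes the genus of a bundle over a small neighboring family, and these contributions add up. Two of our three families are links of the minimal singularities of Kraft and Procesi \cite{KP}. The upper bound adapts the sorting of roots by their real parts that underlies Vassiliev's estimate.

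Section~\ref{prelim} collects what we need about Jordan pairs and the genus. The upper bounds are proved in Section~\ref{upper} and the lower bounds in Section~\ref{lower}. Section~\ref{ss} treats semisimple eigenvalues.

\begin{remark}
A piece need not be connected, and the sizes of the Jordan blocks are only locally constant on it. In \cite{LLLP} they are constant on each submanifold. This can be arranged by dividing each piece into relatively open and closed parts. We do not count that subdivision, because the count would then be at least the number of possible lists of block sizes, for a reason unrelated to continuity.

We do not obtain the exact value of $\kappa(\cP)$ for $n\ge3$. For $n=3$ it is $12d-2$ or $12d-1$. When $n$ is large compared with $d$, our bounds determine it only within a factor of two.
\end{remark}

\subsection*{Notation}
Throughout, $N:=dn$ and $D:=\frac12dn(n-1)$. We write $\beta(P)$ for the partition of $N$ formed by the sizes of all the Jordan blocks of $P$, regardless of their eigenvalues, and $r(P)$ for the number of distinct eigenvalues. The group of $k$th roots of unity is denoted by $\ZZ_k$, and $\overline M$ is the closure of $M$ in $\cP$.

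\section{Preliminaries on Jordan pairs and the Schwarz genus}\label{prelim}

We first recall some facts from \cite[Chapters~1 and~2]{GLR}. The companion matrix $C(P)$ acts on $(\CC^n)^d$ by
\[
(y_0,\dots,y_{d-1})\mapsto\Big(y_1,\dots,y_{d-1},-\sum_{k<d}A_ky_k\Big).
\]
A pair $(X,T)\in\CC^{n\times N}\times\CC^{N\times N}$ will be called \emph{admissible} if the matrix $Q(X,T)$ with block rows $X,XT,\dots,XT^{d-1}$ is invertible. The formula
\[
[A_0\ \cdots\ A_{d-1}]=-XT^dQ(X,T)^{-1}
\]
then defines a polynomial $P=\pi(X,T)$, which depends continuously on $(X,T)$ and satisfies $C(P)Q=QT$ with $Q=Q(X,T)$. Conversely, if $Q$ is invertible and $C(P)Q=QT$, then $Q=Q(X,T)$ and $P=\pi(X,T)$, where $X$ is the first block row of $Q$.

The Jordan pairs of $P$ are the admissible pairs $(X,J)$ such that $J$ is a Jordan matrix and $\pi(X,J)=P$. Choosing one is thus the same as choosing a Jordan basis of $C(P)$. We allow the blocks of $J$ to appear in any order. The pairs that we construct have their blocks grouped by eigenvalue, so the results also hold under that convention.

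\begin{lemma}\label{closure}
Let $M$ be a piece and $P\in M$. Then $P$ has an open neighborhood $U$ in $\cP$ such that $\beta=\beta(P)$ on $U\cap\overline M$.
\end{lemma}

\begin{proof}
Let $(X_0,J_0)$ be the pair assigned to $P$. The admissible pairs $(X,J)$ in which $J$ is a Jordan matrix with the same superdiagonal as $J_0$ form an open subset of an affine space. Let $K$ be a compact neighborhood of $(X_0,J_0)$ in this set. Superdiagonal entries are $0$ or $1$, so by continuity the chosen pair lies in $K$ on $U\cap M$, for some open $U\ni P$. The compact set $\pi(K)$ contains $U\cap M$, hence $U\cap\overline M$, and $\beta$ is constant on it.
\end{proof}

The next lemma allows us to perturb matrices instead of polynomials.

\begin{lemma}\label{transplant}
Let $U$ be a neighborhood of $P\in\cP$, and let $T_0$ be similar to $C(P)$. On a neighborhood of $T_0$ in $\CC^{N\times N}$ there is a continuous map $T\mapsto P_T\in U$ such that $C(P_T)$ is similar to $T$. For every piece $M$, a Jordan basis of $T$ can be chosen continuously on $\{T\ |\ P_T\in M\}$.
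\end{lemma}

\begin{proof}
Write $P=\pi(X,T_0)$. For $T$ near $T_0$ the pair $(X,T)$ is admissible, and we put $P_T:=\pi(X,T)$. The matrix $Q(X,T)^{-1}$ is continuous in $T$ and carries Jordan bases of $C(P_T)$ to Jordan bases of $T$.
\end{proof}

\begin{definition}
Let $G\subset\CC$ be the unit circle or a group $\ZZ_p$ with $p$ prime, and let $E\to L$ be a principal $G$-bundle over a compact manifold. An arbitrary subset $B\subset L$ is \emph{trivializing} if there is a continuous equivariant map $E|_B\to G$. The \emph{genus} of the bundle is the least number of open trivializing sets that cover $L$.
\end{definition}

We apply this to a complex line bundle $\ell$ through its circle bundle. In that case $B$ is trivializing exactly when $\ell|_B$ has a continuous section without zeros. Both parts of the following result are classical; see \cite{Schwarz}, and also \cite{Dold} for the second.

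\begin{proposition}\label{genus}
\begin{enumerate}
\item[(i)] If $c_1(\ell)^k\ne0$ in $H^{2k}(L;\ZZ)$, then $\ell$ has genus at least $k+1$.
\item[(ii)] If $\ZZ_p$ acts freely on the sphere $S^k$, then $S^k\to S^k/\ZZ_p$ has genus at least $k+1$.
\end{enumerate}
\end{proposition}

Since pieces are arbitrary sets, we need the following variant of a standard covering argument.

\begin{lemma}\label{cover}
Let $E\to L$ have genus at least $k$. Suppose that $L$ is the union of finitely many trivializing sets $B_i$, and let $W_i\supset B_i$ be open. Then some point of $L$ lies in at least $k$ of the sets $W_i$.
\end{lemma}

\begin{proof}
We first show that every trivializing set $B$ has an open trivializing neighborhood. Give $E$ an invariant metric, and let $f\colon E|_B\to G$ be continuous and equivariant. Take $\epsilon>0$ so small that the nearest-point projection onto $G$ is well defined and continuous within distance $\epsilon$ of $G$. For $a\in E|_B$ choose $r_a>0$, constant on orbits, such that $|f(b)-f(a)|<\epsilon$ whenever $b\in E|_B$ and $\operatorname{dist}(a,b)<2r_a$. Let $V$ be the union of the open balls with center $a$ and radius $r_a$. For $y\in V$, let $\Phi(y)$ be the closed convex hull of
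\[
\{f(a)\ |\ a\in E|_B,\ \operatorname{dist}(y,a)<r_a\}.
\]
Two centers $a,b$ occurring here satisfy $\operatorname{dist}(a,b)<2\max(r_a,r_b)$. Hence $\Phi(y)$ has diameter at most $\epsilon$. It meets $G$, and $\Phi(gy)=g\Phi(y)$. A partition of unity subordinate to the balls gives a continuous function $f_0$ with $f_0(y)\in\Phi(y)$. Its average $\int_Gg^{-1}f_0(gy)\,dg$ is equivariant and still lies in $\Phi(y)$. Projecting it onto $G$ shows that $V/G$ is trivializing.

We may therefore choose open trivializing sets $V_i$ with $B_i\subset V_i\subset W_i$, and a partition of unity $(t_i)$ subordinate to them. Suppose that no point lies in $k$ of the $V_i$. For a nonempty set $H$ of indices, put
\[
V_H:=\{z\in L\ |\ t_i(z)>0\text{ and }t_i(z)>t_j(z)\text{ for all }i\in H,\ j\notin H\}.
\]
These open trivializing sets cover $L$. They are empty for $|H|\ge k$, and those with the same $|H|$ are pairwise disjoint. Grouping them by $|H|$ gives a cover by $k-1$ open trivializing sets, a contradiction.
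\end{proof}

\section{Partitions with few pieces}\label{upper}

The construction has two ingredients: an algebraic stratification on which Jordan pairs are regular once the eigenvalues have been ordered, and a rule for ordering them.

\begin{lemma}\label{strat}
Let $Y\subset\cP$ be a closed complex algebraic set of dimension at most $k$. There are closed algebraic sets $Y=Y_k\supset\cdots\supset Y_0\supset Y_{-1}=\emptyset$ such that each $Y_j\setminus Y_{j-1}$ is smooth and each of its connected components $Z$ has the following properties.
\begin{enumerate}
\item[(i)] The number $r=r(P)$ is constant on $Z$, and
\[
\widetilde Z:=\{(P,\lambda_1,\dots,\lambda_r)\ |\ P\in Z\text{ has spectrum }\{\lambda_1,\dots,\lambda_r\}\}
\]
is a finite unramified covering of $Z$.
\item[(ii)] There is a regular map on $\widetilde Z$ whose value at each point is a Jordan pair of $P$.
\end{enumerate}
\end{lemma}

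\begin{proof}
Suppose that $Y_j$ has been defined and has dimension at most $j$. In each of its $j$-dimensional irreducible components, take a dense Zariski open set $Z$ that is smooth and misses the other components. Consider the squarefree part of $\det P(\lambda)$ over the function field of $Z$. After shrinking $Z$, it has regular coefficients, a discriminant without zeros, and the same roots as $\det P(\lambda)$ at every point. This gives (i).

Over the function field of a component $Z'$ of $\widetilde Z$, the characteristic polynomial of $C(P)$ splits, so $C(P)$ has a Jordan basis over that field. Its matrix is regular and invertible outside a proper closed subset of $Z'$. The image of this subset in $Z$ is proper and closed, because the covering is finite. Removing these images gives (ii). We let $Y_{j-1}$ be the complement in $Y_j$ of all the sets $Z$.
\end{proof}

\begin{theorem}\label{upperthm}
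The space $\cP$ can be partitioned into at most $2D+2N-1$ semialgebraic pieces, and $\cN$ into at most $2D+1$. The connected components of these pieces are real analytic submanifolds, possibly of different dimensions, and the chosen Jordan pair is analytic on them.
\end{theorem}

\begin{proof}
Let $\cP_0:=\{P\ |\ \operatorname{tr}A_{d-1}=0\}$. The map $(P,t)\mapsto P(\lambda-t)$ is an algebraic isomorphism $\cP_0\times\CC\to\cP$. If $(X,J)$ is a Jordan pair of $P$, then $(X,J+tI)$ is one of $P(\lambda-t)$. It therefore suffices to partition $\cP_0$. Apply Lemma~\ref{strat} to it with $k=dn^2-1$.

To order the eigenvalues we use a perturbation of the real part,
\[
f(x+iy):=x+\frac{g(x,y)}{(1+x^2+y^2)^N},
\]
where $g$ is a real polynomial of degree at most $N$. If the coefficients of $g$ are small, then $\partial f/\partial x>0$ everywhere, so $\lambda\mapsto(f(\lambda),\operatorname{Im}\lambda)$ is injective. Evaluation of $g$ at $r\le N$ distinct points is a linear map onto $\RR^r$. By the parametric transversality theorem, we can fix a small $g$ such that, for each of the finitely many sets $Z$, the map
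\[
\widetilde Z\to\RR^r,\qquad(P,\lambda_1,\dots,\lambda_r)\mapsto(f(\lambda_1),\dots,f(\lambda_r)),
\]
is transversal to every subspace defined by equalities between coordinates.

Let $\delta(P):=\min\{j\ |\ P\in Y_j\}$, and let $\rho(P)$ be the number of values of $f$ on the spectrum of $P$. Both functions are semialgebraic, integer valued and lower semicontinuous. The sets
\[
M_t:=\{P\in\cP_0\ |\ \delta(P)+\rho(P)=t\},\qquad1\le t\le dn^2+N-1=2D+2N-1,
\]
partition $\cP_0$. On $M_t$ the sum $\delta+\rho$ is constant, so semicontinuity makes both terms locally constant.

Let $P\in M_t\cap Z$. Near $P$, the set $M_t$ coincides with $Z\cap\{\rho=\rho(P)\}$, and the distinct eigenvalues are holomorphic functions $\lambda_1,\dots,\lambda_r$ on $Z$. Strict inequalities between the numbers $f(\lambda_i)$ persist near $P$. Hence $\rho=\rho(P)$ exactly where all the equalities that hold at $P$ persist as well. By transversality, $M_t$ is an analytic submanifold near $P$. Moreover, the lexicographic order of the pairs $(f(\lambda_i),\operatorname{Im}\lambda_i)$ does not change on $M_t$ near $P$. Listing the eigenvalues in this order is thus an analytic section $M_t\cap Z\to\widetilde Z$. Composing it with the map in Lemma~\ref{strat}(ii) gives the required Jordan pair.

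Now consider $\cN$. The polynomials with a given nilpotent Jordan matrix $J$ form the image of the map $X\mapsto\pi(X,J)$. Its fibers are free orbits of the group of invertible matrices commuting with $J$, which has dimension at least $N$. Hence $\dim\cN\le nN-N=2D$. There is only one eigenvalue, so the $2D+1$ sets $Y_j\setminus Y_{j-1}$ given by Lemma~\ref{strat} for $Y=\cN$ have the stated properties.
\end{proof}

Taking preimages, we obtain a bound for the families considered in \cite{LLLP} that depends neither on the number of parameters nor on the coefficient functions.

\begin{corollary}
Let $u\mapsto P_u$ be a continuous semialgebraic map $\CC^s\to\cP$. Then $\CC^s$ can be partitioned into at most $dn(n+1)-1$ semialgebraic sets, on each of which a Jordan pair of $P_u$ can be chosen continuously.
\end{corollary}

\section{Lower bounds for the number of pieces}\label{lower}

Throughout this section, $S$ is either $\cP$ or $\cN$, and $M_1,\dots,M_m$ are arbitrary pieces with union $S$.

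\subsection{The counting function}

Let $O_i$ be the set of those $P\in\cP$ that have an open neighborhood $U$ such that
\begin{equation}\label{spent}
\beta=\beta(P)\quad\text{on}\quad U\cap\overline{M_i}.
\end{equation}
Thus $P\in O_i$ means that, near $P$, the piece $M_i$ is of no use for other block sizes. Any such $U$ is contained in $O_i$: for $P'\in U\cap\overline{M_i}$ the neighborhood $U$ works again, and for the other points of $U$ we can take $U\setminus\overline{M_i}$. Hence $O_i$ is open. By Lemma~\ref{closure}, it contains $M_i$. We put
\[
\nu(P):=\#\{i\ |\ P\in O_i\},
\]
so that $1\le\nu\le m$ on $S$. Our aim is to find a polynomial at which $\nu$ is large.

\begin{lemma}\label{step}
Every $P\in S$ has a neighborhood $U$ with the following property. Let $E\to L$ be a bundle of genus at least $k$, and let $\varphi\colon L\to U\cap S$ be a continuous map such that
\begin{enumerate}
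\item[(i)] $\beta(\varphi(z))\ne\beta(P)$ for all $z\in L$;
\item[(ii)] each set $\varphi^{-1}(M_i)$ is trivializing.
\end{enumerate}
Then $\nu(\varphi(z))\ge\nu(P)+k$ for some $z\in L$.
\end{lemma}

\begin{proof}
Let $H:=\{i\ |\ P\in O_i\}$, and choose an open $U\ni P$ satisfying \eqref{spent} for all $i\in H$. By (i), the set $\varphi(L)$ misses $M_i$ for $i\in H$. Hence the sets $\varphi^{-1}(M_i)$ with $i\notin H$ cover $L$. Lemma~\ref{cover}, with $W_i=\varphi^{-1}(O_i)$, gives a point $z$ such that $\varphi(z)\in O_i$ for at least $k$ indices $i\notin H$. For $i\in H$ we have $\varphi(z)\in U\subset O_i$ as well.
\end{proof}

\subsection{The growth of Jordan blocks}

We write partitions of $N$ with at most $n$ parts as $q=(q_1\ge\cdots\ge q_n\ge0)$ and order them by \emph{dominance}, that is, by comparing all partial sums. The least one is $(d,\dots,d)$ and the greatest is $(N,0,\dots,0)$. The function
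\[
\wt(q):=\sum_{j=1}^{n-1}(q_1+\cdots+q_j-jd)
\]
is strictly increasing, and its extreme values are $0$ and $D$. Let $h$ be the number of steps in a longest chain of these partitions, so that $h\le D$.

We use the following result of Brylawski \cite{Brylawski}. If $q'$ \emph{covers} $q$, meaning that $q'>q$ with nothing in between, then $q'$ is obtained by adding $1$ to some $q_a$ and subtracting $1$ from some $q_b$, where $a<b$ and
\begin{equation}\label{cases}
q_a=q_b\qquad\text{or}\qquad b=a+1.
\end{equation}
In this situation $\wt(q')-\wt(q)=b-a$.

\begin{lemma}\label{grow}
Let $P\in\cN$ and $\beta(P)=q$, and let $q'$ cover $q$. Then there is $P'\in\cN$ with $\beta(P')=q'$ and
\[
\nu(P')\ge\nu(P)+\wt(q')-\wt(q)+1.
\]
\end{lemma}

\begin{proof}
Let $a,b$ be as above and $k:=b-a$. In the two cases \eqref{cases}, Claims~\ref{claimA} and~\ref{claimB} below provide a compact manifold $L$ and continuous families of nilpotent matrices $\Gamma_\epsilon(z)$, for $z\in L$ and $\epsilon>0$, with these properties:
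\begin{enumerate}
\item[(a)] as $\epsilon\to0$, they converge uniformly to a nilpotent matrix $\Gamma_0$ with block sizes $q_a,\dots,q_b$;
\item[(b)] every $\Gamma_\epsilon(z)$ has block sizes $q_a+1,q_{a+1},\dots,q_{b-1},q_b-1$;
\item[(c)] the line bundle $\ell:=\im\Gamma_\epsilon^{q_a}$ on $L$ satisfies $c_1(\ell)^k\ne0$.
\end{enumerate}
Let $J'$ consist of the remaining Jordan blocks of $P$. Take $U$ from Lemma~\ref{step}, and apply Lemma~\ref{transplant} with $T_0=\Gamma_0\oplus J'$. For a small $\epsilon$, put $T(z):=\Gamma_\epsilon(z)\oplus J'$ and $\varphi(z):=P_{T(z)}$. Then $\varphi(z)\in U\cap\cN$ and $\beta(\varphi(z))=q'\ne q$.

The spaces
\[
K(z):=\ker T(z)\cap\im T(z)^{q_a}=\ell_z\oplus\big(\ker J'\cap\im(J')^{q_a}\big)
\]
form a vector bundle whose determinant is isomorphic to $\ell$. In any Jordan basis of $T(z)$, the eigenvectors of the chains longer than $q_a$ form a basis of $K(z)$. Over $\varphi^{-1}(M_i)$ we have a continuous Jordan basis, and the positions of these vectors in it are locally constant. Their exterior product gives a section of $\ell$ without zeros, so $\varphi^{-1}(M_i)$ is trivializing. By (c) and Proposition~\ref{genus}(i), the genus of $\ell$ is at least $k+1$. Lemma~\ref{step} completes the proof.
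\end{proof}

\begin{claim}\label{claimA}
Families satisfying {\rm(a)--(c)} exist if $q_a=q_b$.
\end{claim}

\begin{proof}
Put $t:=q_a=\cdots=q_b$ and
\[
L:=\{xy^*\ |\ x,y\in\CC^{k+1},\ \|x\|=\|y\|=1,\ y^*x=0\}.
\]
For $B\in L$, let $\Gamma_\epsilon(B)$ be the companion matrix of $\lambda^{t-1}(I\lambda-\epsilon B)$. Then (a) is clear. Since $B$ is nilpotent of rank one, the invariant factors of $I\lambda-\epsilon B$ are $1,\lambda,\dots,\lambda,\lambda^2$. This gives (b).

As $B^2=0$, we have
\[
\Gamma_\epsilon(B)^t(y_0,\dots,y_{t-1})=(\epsilon By_{t-1},0,\dots,0).
\]
Hence $\ell$ is the pullback of the tautological bundle $\tau$ under the map $L\to\CC\mathbb P^k$, $B\mapsto\im B$. This map is the unit sphere bundle of $\operatorname{Hom}(\tau^\perp,\tau)\cong T^*\CC\mathbb P^k$, whose Euler class is $\pm(k+1)c_1(\tau)^k$. By the Gysin sequence, that class generates the kernel of $H^{2k}(\CC\mathbb P^k;\ZZ)\to H^{2k}(L;\ZZ)$. Since $k+1\ge2$, the generator $c_1(\tau)^k$ is not in the kernel, and (c) follows.
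\end{proof}

\begin{claim}\label{claimB}
Families satisfying {\rm(a)--(c)} exist if $b=a+1$.
\end{claim}

\begin{proof}
Put $t:=q_b\ge1$ and $e:=q_a-q_b+2\ge2$. For $(x,y)\in\CC^2$ let
\[
R(\lambda):=\begin{pmatrix}\dfrac{\lambda^e-(xy)^e}{\lambda-xy}&x^e\\[2ex]-y^e&\lambda-xy\end{pmatrix}.
\]
This polynomial matrix has determinant $\lambda^e$. It is invariant under the action $(x,y)\mapsto(\zeta x,\zeta^{-1}y)$ of $\ZZ_e$. The quotient
\[
F:=\CC[\lambda]^2\big/\lambda^{t-1}R(\lambda)\,\CC[\lambda]^2
\]
has dimension $2(t-1)+e=q_a+q_b$. Consider in it the vectors $(\lambda^j,0)^{\top}$ with $j<q_a$ and $(0,\lambda^j)^{\top}$ with $j<q_b$. The two columns of $\lambda^{t-1}R$ express $(\lambda^{q_a},0)^{\top}$ and $(0,\lambda^{q_b})^{\top}$ as linear combinations of them. So these vectors span $F$, and hence form a basis. Let $\Gamma(x,y)$ be the matrix of multiplication by $\lambda$ in this basis. Its entries are polynomials in $x^e$, $y^e$ and $xy$, and $\Gamma(0,0)$ has block sizes $q_a,q_b$. We take
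\[
L:=S^3/\ZZ_e,\qquad\Gamma_\epsilon(x,y):=\Gamma(\epsilon x,\epsilon y),
\]
so that (a) holds.

For $(x,y)\ne0$, the matrix
\[
R(0)=\begin{pmatrix}x^{e-1}\\-y\end{pmatrix}\begin{pmatrix}y^{e-1}&x\end{pmatrix}
\]
has rank one. Hence the invariant factors of $R$ are $1,\lambda^e$, and those of $\lambda^{t-1}R$ are $\lambda^{q_b-1},\lambda^{q_a+1}$. This proves (b). It also shows that the line $\im\Gamma^{q_a}$ equals $\ker\Gamma\cap\im\Gamma^{t-1}$.

The vector $\xi:=(x,-y^{e-1})^{\top}$ spans $\ker R(0)$, so $R(\lambda)\xi/\lambda$ is a polynomial. Let $\eta\in F$ be the class of $\lambda^{t-1}\cdot R(\lambda)\xi/\lambda$. It lies in $\ker\Gamma\cap\im\Gamma^{t-1}$, and it is nonzero because $\xi/\lambda$ is not a polynomial. Under $\zeta\in\ZZ_e$, both $\xi$ and $\eta$ are multiplied by $\zeta$. Therefore $\ell$ is the line bundle on the lens space $L$ associated with a faithful character of $\ZZ_e$. Its Chern class generates $H^2(L;\ZZ)\cong\ZZ/e\ZZ$. Since $k=1$, this is (c).
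\end{proof}

It remains to estimate $h$. Longest chains in the dominance order were described by Greene and Kleitman \cite{GK}, but a direct argument is enough here.

\begin{lemma}\label{chain}
We have $D-\gamma_n\le h\le D$.
\end{lemma}

\begin{proof}
Start from $(N,0,\dots,0)$. As long as $q_i-q_{i+1}\ge2$ for some $i<n$, move one unit from $q_i$ to $q_{i+1}$. Each move gives a smaller partition and lowers $\wt$ by one. The final partition $q$ satisfies $q_i-q_l\le l-i$ for $i<l$, whence
\[
q_1+\cdots+q_j-jd=\frac1n\sum_{i\le j<l}(q_i-q_l)\le\frac1n\sum_{i\le j<l}(l-i)=\frac{j(n-j)}2.
\]
Summing over $j$ gives $\wt(q)\le n(n^2-1)/12$. We have made $D-\wt(q)$ moves. If $\wt(q)>0$, the chain can be extended by one more step, to $(d,\dots,d)$.
\end{proof}

\subsection{The splitting of eigenvalues}

A polynomial is \emph{nonderogatory} if it has a single Jordan block for each eigenvalue.

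\begin{lemma}\label{split}
Let $S=\cP$, and let $P$ be nonderogatory with $r(P)<N$. Then there is a nonderogatory $P'$ with $r(P')>r(P)$ and
\[
\nu(P')\ge\nu(P)+2\big(r(P')-r(P)\big).
\]
\end{lemma}

\begin{proof}
Choose an eigenvalue $\mu$ whose block has size $t\ge2$, and a prime $p$ dividing $t$. Let $J'$ consist of the other blocks. The group $\ZZ_p$ acts freely, by cyclic shifts, on the sphere
\[
E:=\{w\in\CC^p\ |\ w_1+\cdots+w_p=0,\ \|w\|=\epsilon\}\cong S^{2p-3}.
\]
By Proposition~\ref{genus}(ii), the bundle $E\to L:=E/\ZZ_p$ has genus at least $2(p-1)$.

Let $\Gamma(w)$ be the companion matrix of the scalar polynomial
\[
\prod_{j=1}^p(\lambda-\mu-w_j)^{t/p},
\]
and put $T(w):=\Gamma(w)\oplus J'$. Take $U$ from Lemma~\ref{step}, and apply Lemma~\ref{transplant} with $T_0=T(0)$. For small $\epsilon$, the map $w\mapsto P_{T(w)}$ induces a map $\varphi\colon L\to U$, and the disk $|\lambda-\mu|\le\epsilon$ contains no eigenvalue of $J'$. Then every $\varphi(z)$ is nonderogatory. The $w_j$ are not all equal, so
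\begin{equation}\label{rgrows}
r(P)<r(\varphi(z))\le r(P)+p-1.
\end{equation}
In particular, $\varphi(z)$ has more blocks than $P$, and so $\beta(\varphi(z))\ne\beta(P)$.

Over $\varphi^{-1}(M_i)$, consider the first block of the chosen Jordan matrix whose eigenvalue lies in the disk. Its eigenvalue $\omega$ is continuous and its size is locally constant. For $w$ lying over $\varphi^{-1}(M_i)$, put
\[
\Theta(w):=\{j\ |\ \mu+w_j=\omega\}.
\]
This is a nonempty proper subset of $\{1,\dots,p\}$. By continuity it can only shrink when $w$ is slightly moved. Its cardinality is $p/t$ times the size of the block, hence is locally constant. So $\Theta$ is locally constant, and it is clearly equivariant. As $p$ is prime, $\ZZ_p$ acts freely on the collection of nonempty proper subsets, which therefore admits an equivariant map to $\ZZ_p$. Composing with $\Theta$ shows that $\varphi^{-1}(M_i)$ is trivializing.

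Lemma~\ref{step} now gives $P'=\varphi(z)$ with $\nu(P')\ge\nu(P)+2(p-1)$, and we conclude by \eqref{rgrows}.
\end{proof}

\subsection{The number of pieces}

\begin{theorem}\label{main}
For all $n,d\ge1$,
\begin{align*}
D+h+2N-1\ &\le\ \kappa(\cP)\ \le\ 2D+2N-1=dn(n+1)-1,\\
D+h+1\ &\le\ \kappa(\cN)\ \le\ 2D+1=dn(n-1)+1.
\end{align*}
In each line the two bounds differ by at most $\gamma_n$. In particular, $\kappa(\cP)=2d-1$ for $n=1$, while $\kappa(\cP)=6d-1$ and $\kappa(\cN)=2d+1$ for $n=2$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{upperthm}, and the difference $D-h$ is estimated in Lemma~\ref{chain}.

For the lower bounds, start at the polynomial $I\lambda^d$, where $\beta=(d,\dots,d)$ and $\nu\ge1$. In a longest chain from $(d,\dots,d)$ to $(N,0,\dots,0)$, each partition covers the previous one. Applying Lemma~\ref{grow} to its $h$ steps, we reach a polynomial $P\in\cN$ with a single Jordan block and
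\[
\nu(P)\ge1+D+h.
\]
Since $\nu\le m$, this settles the case $S=\cN$. If $S=\cP$, we go on applying Lemma~\ref{split} until the number of distinct eigenvalues has grown from $1$ to $N$. This raises $\nu$ by at least $2(N-1)$, so $m\ge D+h+2N-1$.
\end{proof}

\begin{remark}
If the leading coefficient $A_d$ of $P$ is only assumed invertible, then $P$ and $A_d^{-1}P$ have the same Jordan pairs. The space of all such polynomials therefore needs exactly $\kappa(\cP)$ pieces as well.
\end{remark}

\section{Jordan pairs of polynomials with semisimple eigenvalues}\label{ss}

Throughout this section we fix distinct numbers $\lambda_1,\dots,\lambda_r\in\CC$ and integers $1\le m_i\le n$ with sum $N$, and we put
\[
\cS:=\{P\in\cP\ |\ \dim\ker P(\lambda_i)=m_i,\ i=1,\dots,r\},\qquad\Delta:=\frac12\sum_{i=1}^rm_i(n-m_i).
\]
The Jordan matrices of the members of $\cS$ are diagonal and finite in number. The kernels $K_i:=\ker P(\lambda_i)$ form vector bundles over $\cS$, and a subset of $\cS$ is a piece exactly when all these bundles have continuous frames over it.

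The lower bound uses a compact family in $\cS$. It is modeled on the components of Springer fibers, and was suggested by the correspondence of Mirkovi\'c and Vybornov \cite{MV} between slices to nilpotent orbits and slices in the affine Grassmannian. We do not need these theories for the proof.

\begin{lemma}\label{cycle}
There are a compact manifold $L$, a continuous map $\varphi\colon L\to\cS$, and a tensor product $\ell$ of powers of the line bundles $\varphi^*\det K_i$, such that $c_1(\ell)^\Delta\ne0$.
\end{lemma}

\begin{proof}
Let $v_i\in\{0,\dots,n-1\}$ be the remainder of $m_1+\cdots+m_i$ modulo $n$, so that $v_0=v_r=0$. Call $i$ a \emph{carry} if $v_{i-1}+m_i\ge n$; then $v_i=v_{i-1}+m_i-n\le v_{i-1}$. There are exactly $d$ carries $i_1<\cdots<i_d=r$, and we put $i_0:=0$.

Let $L$ be the variety of sequences $(V_0,\dots,V_r)$ of subspaces of $\CC^n$ with $\dim V_i=v_i$ and
\[
V_i\subset V_{i-1}\quad\text{if $i$ is a carry},\qquad V_{i-1}\subset V_i\quad\text{otherwise}.
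\]
Choosing the $V_i$ one after another exhibits $L$ as a tower of Grassmann bundles. The $i$th fiber has complex dimension $v_i(n-m_i)$ for a carry and $m_i(n-v_i)$ otherwise. In both cases this equals
\[
\tfrac12\big(m_i(n-m_i)+v_i(n-v_i)-v_{i-1}(n-v_{i-1})\big).
\]
Hence $L$ is a smooth projective variety of dimension $\Delta$. The dual of $\ell:=\bigotimes_i\det V_i$ defines the Pl\"ucker--Segre embedding of $L$, so $c_1(\ell)^\Delta\ne0$.

For $j=1,\dots,d$, let $B_j$ be the normal matrix that acts as
\[
\lambda_{i_{j-1}}\text{ on }V_{i_{j-1}},\qquad\lambda_i\text{ on }V_i\cap V_{i-1}^\perp\ \ (i_{j-1}<i<i_j),\qquad\lambda_{i_j}\text{ on }V_{i_j-1}^\perp.
\]
The first condition is void for $j=1$. Let $\varphi$ send $(V_0,\dots,V_r)$ to
\[
P(\lambda):=(I\lambda-B_d)\cdots(I\lambda-B_1).
\]
If $i$ is not a carry, then exactly one factor of $P(\lambda_i)$ is singular, and $\ker P(\lambda_i)\cong V_i\cap V_{i-1}^\perp$. If $i=i_j$, then only the factors with indices $j$ and $j+1$ can be singular. The former has kernel $V_{i-1}^\perp$ and range $V_{i-1}$. The latter has kernel $V_i\subset V_{i-1}$; for $j=d$ it is absent and $V_i=0$. This gives an exact sequence
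\[
0\to V_{i-1}^\perp\to\ker P(\lambda_i)\to V_i\to0.
\]
All these maps depend continuously on the point of $L$. In both cases the kernel has dimension $m_i$, so $\varphi(L)\subset\cS$, and
\[
\varphi^*\det K_i\cong\det V_i\otimes(\det V_{i-1})^{-1}.
\]
Thus $\det V_i\cong\bigotimes_{l\le i}\varphi^*\det K_l$, and $\ell$ has the required form.
\end{proof}

\begin{theorem}\label{semisimple}
We have $\kappa(\cS)=\Delta+1$. The minimum is attained by taking the reduced echelon basis of each eigenspace.
\end{theorem}

\begin{proof}
Let $\varphi$ and $\ell$ be as in Lemma~\ref{cycle}. The preimage under $\varphi$ of any piece is trivializing for $\ell$. By Proposition~\ref{genus}(i) and Lemma~\ref{cover}, at least $\Delta+1$ pieces are needed to cover $\cS$.

Conversely, let $F_k\subset\CC^n$ be spanned by the first $k$ coordinate vectors, and put
\[
\psi(P):=\sum_{i=1}^r\sum_{k=1}^n\dim(K_i\cap F_k).
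\]
The map $x\mapsto(x,\lambda_ix,\dots,\lambda_i^{d-1}x)$ embeds $K_i\cap F_k$ into the part of the $\lambda_i$-eigenspace of $C(P)$ that lies in $(F_k)^d$. Eigenspaces are independent, so $\sum_i\dim(K_i\cap F_k)\le dk$. Also, $\dim(K_i\cap F_k)\ge\max\{0,m_i+k-n\}$. Therefore
\[
\frac12\sum_im_i(m_i+1)\ \le\ \psi\ \le\ \frac12dn(n+1),
\]
and these two bounds differ by $\Delta$.

Each term of $\psi$ is integer valued and upper semicontinuous, hence locally constant on every level set of $\psi$. On such a set each $K_i$ stays locally in one Schubert cell of the flag $(F_k)$, where its reduced echelon basis with respect to that flag is continuous. So the level sets of $\psi$ are pieces, and there are at most $\Delta+1$ of them.
\end{proof}

\begin{corollary}
The open set $\cP'\subset\cP$ of polynomials with $N$ distinct eigenvalues satisfies
\[
\tfrac12dn(n-1)+1\ \le\ \kappa(\cP')\ \le\ \tfrac12dn(n+1).
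\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{semisimple} with all $m_i=1$, in which case $\Delta=D$. The function $\psi$ is defined and upper semicontinuous on all of $\cP'$, with values between $N$ and $N+D$. Let $\rho\in\{1,\dots,N\}$ count the distinct real parts of the eigenvalues; it is lower semicontinuous. On each of the at most $D+N$ level sets of $\psi-\rho$, both $\psi$ and $\rho$ are locally constant. As in the proofs of Theorems~\ref{upperthm} and~\ref{semisimple}, the lexicographically ordered eigenvalues and their eigenvectors in reduced echelon form are continuous there.
\end{proof}

\end{document}
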